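# Simultaneous Cauchy principal components within a constant of the optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component analysis (PCA) selects the subspace on which the best Gaussian fit to the projected data is worst. Cauchy PCA does the same with the Cauchy likelihood. Gaussian components can be extracted one at a time without loss, but Cauchy components cannot, so we ask how close an efficient algorithm can come to the joint optimum for $k$ components. We show that the error need not grow with $k$. Our algorithm reweights the observations, performs classical PCA and randomly tilts the resulting subspace. For every data set and every $k$, it attains the optimal mean log-likelihood up to an absolute constant. An error below $0.635$ is NP-hard to achieve for each $k$, so the best approximation ratio for the associated scale is $1-\Theta(1/k)$. The main tool extends a relative entropy bound of Barvinok from lines to subspaces of any dimension, with a dimension-free constant. The usual analysis of Gaussian rounding loses a term of order $\log k$.

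## 1 Introduction

Robust versions of PCA usually replace an eigenvalue problem by a non-convex one. An algorithm then returns a subspace with no indication of how far it is from the subspace that the method defines. The purpose of this paper is to settle this point, up to a constant, for the Cauchy PCA of Fayomi et al. (2022).

Those authors minimise, over directions, the maximised Cauchy likelihood of the projected sample. For several components they describe two options. The sequential option repeats the one-dimensional procedure on orthogonal complements. The simultaneous option uses one $k$-variate Cauchy likelihood. They implement the first and leave the second for further study. This suggests a question: *how does the unavoidable computational error of simultaneous Cauchy PCA depend on $k$?*

A fixed relative error in each component would cost a multiple of $k$ in log-likelihood. We prove that all $k$ components together cost only a constant, and that a positive constant is necessary. The algorithm also returns a lower bound on the optimum which certifies its accuracy. No distributional assumption or eigenvalue gap is needed.

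Section 2 expresses the criterion through weighted covariance matrices and shows that the sequential option does not approximate it. Section 3 presents the algorithm, its guarantee and the hardness result. Section 4 concludes, and the two longer proofs are in the Appendix.

### 1.1 Literature review on computing robust principal components

Projection pursuit PCA was developed by Li and Chen (1985), and practical search algorithms were given by Croux et al. (2007). De Bie et al. (2015) considered a Student-type criterion with a fixed scale parameter. McCoy and Tropp (2011) obtained the approximation ratio $\sqrt{2/\pi}$ for the direction of largest mean absolute deviation. Naor et al. (2014) obtained constant ratios for two $k$-dimensional criteria of the same kind. These guarantees do not tend to one as $k$ grows.

For logarithmic criteria on the sphere, Barvinok (2014) proved that the image of a positive quadratic map is within bounded relative entropy of its convex hull. Yuan and Parrilo (2021) found the sharp constant, and Ebrahimnejad et al. (2024) proved matching hardness. The closest work on subspaces is Peregudin (2026), who gives sharp approximation thresholds for power means of projected volumes with prescribed weights.

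The Cauchy criterion also has a dual expression through logarithms of projected volumes (Barthe, 1998), but its weights adapt to the subspace. If the weights are frozen and a Gaussian frame is drawn, each volume is distributed as a multiple of $\chi_1\cdots\chi_k$. The usual analysis then loses
$$\tfrac12\sum_{j\le k}(\log j-\mathbb E\log\chi_j^2)=\tfrac12\log k+O(1).$$
Our contribution is to remove this growth.

Two further ideas are borrowed. Random perturbation and expansion were used to control frame scaling by Kwok et al. (2018) and Franks and Moitra (2020). The use of Gordon's inequality to locate a minimiser follows Thrampoulidis et al. (2015) and Miolane and Montanari (2021).

## 2 Preliminaries on Cauchy PCA

Let $x_1,\dots,x_n\in\mathbb R^p$ and put $r=k+1$. For a $p\times k$ matrix $U$ with orthonormal columns, the maximised mean Cauchy log-likelihood is, without its normalising constant,
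$$\ell(U)=\sup_{\mu,\,\Psi\succ0}\Big[-\tfrac12\log\det\Psi-\frac r{2n}\sum_{i=1}^n\log\{1+(U^Tx_i-\mu)^T\Psi^{-1}(U^Tx_i-\mu)\}\Big].$$
Simultaneous Cauchy PCA seeks $\ell^*=\inf_U\ell(U)$. Equivalently, it maximises the *Cauchy scale* $e^{-\ell(U)/k}$, which has the units of the data. We assume $\ell^*<\infty$, since otherwise all subspaces are tied. The letters $C,c$ denote positive absolute constants whose values may change.

### 2.1 A weighted formulation

For $t\in\mathbb R^n$ write $w_i=e^{t_i}$, $T=\operatorname{diag}(t)$, $t(S)=\sum_{i\in S}t_i$ and $\bar t=n^{-1}\sum_i t_i$. Let $\bar x_t$ be the $w$-weighted mean of the data, and set
$$\Sigma_t=\sum_iw_i(x_i-\bar x_t)(x_i-\bar x_t)^T,\qquad H(U,t)=\log\sum_iw_i+\log\det(U^T\Sigma_tU)-r\bar t .$$
Then
$$\ell(U)=\frac r2\log\frac nr-\frac12\inf_tH(U,t).\tag{1}$$

To see this, use the device of Kent and Tyler (1991) and put $y_i=(1,x_i^TU)^T$. The pairs $(\mu,\Psi)$ correspond bijectively to matrices $A\succ0$ with $\det A=1$, and the bracket defining $\ell$ becomes $-\frac r{2n}\sum_i\log y_i^TAy_i$. The inequality of the means gives
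$$\prod_i(y_i^TAy_i)^{1/n}=\min_{\bar t=0}\frac1n\sum_iw_iy_i^TAy_i,\qquad \inf_{\det A=1}\operatorname{tr}(AM)=r(\det M)^{1/r}\quad(M\succeq0).$$
Since $\det\sum_i w_iy_iy_i^T=(\sum_i w_i)\det(U^T\Sigma_tU)$, equation (1) follows.

For $S=\{i_0,\dots,i_k\}$ let $\phi_S=(x_{i_1}-x_{i_0})\wedge\dots\wedge(x_{i_k}-x_{i_0})$. By the Cauchy–Binet formula,
$$\mathcal A(t):=\sum_{|S|=r}e^{t(S)}\phi_S\phi_S^T=\Big(\sum_iw_i\Big)\wedge^k\Sigma_t.\tag{2}$$
In particular $H(U,\cdot)$ is convex. So is $H^*(t)=\max_UH(U,t)=\log\|\mathcal A(t)\|-r\bar t$, which is evaluated by a classical PCA of $\Sigma_t$.

### 2.2 Non-optimality of sequential Cauchy PCA

**Proposition 2.1.** *There are 20 points in $\mathbb R^3$ for which $\ell^*<\infty$ when $k=2$, while the first two sequential Cauchy directions, computed exactly, span a plane with $\ell=+\infty$.*

*Proof.* Take three copies of each of $\pm3e_1,\pm3e_2$ and four copies of each of $\pm e_3$. Along $u=(\pm1,\pm1,0)/\sqrt2$, the pair $(\mu,\Psi)=(0,0.9)$ solves the univariate likelihood equations, so it is the maximiser (Copas, 1975). For this pair and a general unit vector $u$, the mean log-likelihood is a constant minus
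$$0.3\log(0.9+9u_1^2)+0.3\log(0.9+9u_2^2)+0.4\log(0.9+u_3^2).$$
This expression is strictly concave in $(u_1^2,u_2^2,u_3^2)$. Its gradient at $(\frac12,\frac12,0)$ is $(\frac12,\frac12,\frac49)$, so that point is its unique maximum on the simplex. The four directions above are therefore exactly the optimal ones, and the sequential method returns the first coordinate plane.

Eight points project to the origin of that plane. With $\mu=0$ and $\Psi=\epsilon I$, the bivariate mean log-likelihood is $0.1\log(1/\epsilon)+O(1)$, which is unbounded. In a generic plane, every point carries less than $1/3$ of the data and every line less than $2/3$. The likelihood then has a finite maximum (Kent and Tyler, 1991). ∎

## 3 Simultaneous Cauchy PCA

Equation (1) suggests exchanging the two optimisations and minimising the convex function $H^*$. The leading eigenspace of the resulting $\Sigma_t$ is not enough, however. For the vertices of a regular simplex, equal weights are optimal and every subspace of the simplex's span is a leading eigenspace, including those in which most points coincide. We therefore choose among nearly tied eigenvectors at random.

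**The random choice.** Let $W$ be a symmetric $n\times n$ matrix of trace $r=k+1$, with eigenvalues $1\ge\omega_0\ge\dots\ge\omega_{n-1}\ge0$ and orthonormal eigenvectors $o_j$. Put
$$\tau=\sum_{a>k}\omega_a,\qquad s=\lceil(2+\tau)^3\rceil,\qquad d_b=\sqrt{\frac{1-\omega_b}{\omega_b}}\ \ (b\le k),\qquad d_a=\sqrt{\frac{\omega_a}{1-\omega_a}}\ \ (a>k).$$
Let $G\in\mathbb R^{(n-r)\times s}$ and $\Theta\in\mathbb R^{s\times r}$ have independent $N(0,1)$ and $N(0,1/s)$ entries respectively. Define
$$Y_{ab}=\tau^{-1/2}d_ad_b\,(G\Theta)_{ab},\qquad b\le k<a,\tag{3}$$
with $Y=0$ if $\tau=0$. The *rounding of $W$* is the orthogonal projector $P$ onto the span of the vectors $o_b+\sum_aY_{ab}o_a$, $0\le b\le k$.

**The weights.** Let $\lambda_1\ge\dots\ge\lambda_{p'}>0$ be the non-zero eigenvalues of $\Sigma_t$, with orthonormal eigenvectors $u_j$. Here $k\le p'<n$. With $m=n^2$ and $E_k$ the elementary symmetric polynomial, we smooth $H^*$ to
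$$H_m(t)=\frac1m\log\operatorname{tr}\mathcal A(t)^m-r\bar t=\log\sum_iw_i+\frac1m\log E_k(\lambda^m)-r\bar t.$$
Define orthonormal vectors in $\mathbb R^n$ by
$$(o_0)_i=\Big(w_i\Big/\sum_lw_l\Big)^{1/2},\qquad (o_j)_i=(w_i/\lambda_j)^{1/2}(x_i-\bar x_t)^Tu_j .$$
Put $\omega_0=1$ and $\omega_j=\lambda_j^mE_{k-1}(\lambda^m_{-j})/E_k(\lambda^m)$, where $\lambda_{-j}$ omits $\lambda_j$. The matrix $W_t=\sum_{j=0}^{p'}\omega_jo_jo_j^T$ has trace $r$. Since $\partial\Sigma_t/\partial t_i=w_i(x_i-\bar x_t)(x_i-\bar x_t)^T$,
$$\partial H_m/\partial t_i=(W_t)_{ii}-r/n.\tag{4}$$

**Algorithm 1 (Simultaneous Cauchy PCA)**

1. Set $t=0$.
2. While $\|\nabla H_m(t)\|_1>1/(4n^2)$, replace $t$ by $t-\nabla H_m(t)/(mr)$. Call the final value $\hat t$.
3. Draw $Y$ from (3) with $W=W_{\hat t}$.
4. Return an orthonormal basis $\hat U$ of the span of the vectors
$$u_b+\sum_{k<a\le p'}\sqrt{\lambda_b/\lambda_a}\;Y_{ab}\,u_a,\qquad b=1,\dots,k.$$

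We count real arithmetic, eigendecomposition and Gaussian sampling as basic operations.

### 3.1 Accuracy of the computed subspace

For a projector $P=VV^T$ with $V^TV=I_r$, define $\Lambda_P(t)=\log\det(V^Te^TV)$. The following result is the core of the paper.

**Proposition 3.1.** *There is an absolute constant $C_0$ with the following property. If $0\preceq W\preceq I$ has integer trace $r\ge1$ and $P$ is its rounding, then with probability at least $0.9$,*
$$\Lambda_P(t)\ge\sum_iW_{ii}t_i-C_0\qquad\text{for all }t\in\mathbb R^n.$$

*Proof.* See Appendix A1. ∎

**Remark 3.1.** The range of $P$ lies in the range of $W$ and contains the kernel of $I-W$. For $r=1$ the conclusion reads $\sum_iW_{ii}\log(W_{ii}/P_{ii})\le C_0$. This is the bound of Barvinok (2014) for squares of linear forms, apart from the value of the constant.

**Proposition 3.2.** *There is an absolute constant $C$ such that, for all $n,p,k$ and all data with $\ell^*<\infty$, Algorithm 1 stops and, with probability at least $3/4$,*
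$$\underline\ell\le\ell^*\le\ell(\hat U)\le\underline\ell+C,\qquad\text{where }\ \underline\ell=\frac r2\log\frac nr-\frac12H^*(\hat t).$$
*For rational data the number of operations is polynomial in the length of the input, uniformly in $k$.*

*Proof.* See Appendix A2. ∎

**Corollary 3.1.** *With probability at least $3/4$, the Cauchy scale of $\hat U$ is at least $e^{-C/k}$ times the largest possible. Moreover,*
$$0\le\inf_t\max_UH(U,t)-\sup_U\inf_tH(U,t)\le2C.$$

*Proof.* The first claim restates $\ell(\hat U)\le\ell^*+C$. For the second, (1) and Proposition 3.2 provide a $U$ with $\inf_tH(U,t)\ge H^*(\hat t)-2C$. ∎

### 3.2 A lower bound for every number of components

Let $\gamma_E$ be Euler's constant and put $c_*=(\gamma_E+\log2)/2=0.6351\ldots$ We use Theorem 1.5 of Ebrahimnejad et al. (2024) in the real case with $q=0$. It states that, given $a_1,\dots,a_M\in\mathbb R^d$, it is NP-hard to approximate $\max_{\|u\|=1}\prod_i|a_i^Tu|^{1/M}$ within any fixed factor larger than $e^{-c_*}$.

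**Proposition 3.3.** *Fix $k\ge1$ and $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm returns, on every input and with probability $3/4$, a frame with $\ell(U)\le\ell^*+c_*-\epsilon$.*

*Proof.* In $\mathbb R^{k-1}\oplus\mathbb R^d$ take $M$ copies of each of $0,e_1,\dots,e_{k-1}$, together with $a_1,\dots,a_M$. Given $U$, define $u\in\mathbb R^d$ by $a^Tu=\det(U^T[e_1,\dots,e_{k-1},a])$. Hadamard's inequality gives $\|u\|\le1$, and every unit vector $u$ arises in this way.

In (2), keep only the sets $S$ containing one copy of each of the $k$ repeated points and one $a_i$. The inequality of the means then gives
$$e^{H(U,t)}\ge M^r\prod_i|a_i^Tu|^{2/M}.$$
This bound is the infimum over $t$. Indeed, if the copies receive weight $\Lambda$ and the weights of the $a_i$ are multiplied by $\Lambda^{-k}$, the discarded terms vanish as $\Lambda\to\infty$. By (1), $\ell(U)=\text{const}-M^{-1}\sum_i\log|a_i^Tu|$. An error of $c_*-\epsilon$ would thus give the factor $e^{-c_*+\epsilon}$. ∎

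Under the same complexity assumption, the best efficient ratio for the Cauchy scale lies between $e^{-C/k}$ and $e^{-c_*/k}$ for every $k$.

## 4 Conclusion

The computational error of simultaneous Cauchy PCA is bounded above and below by absolute constants, whatever the number of components. In terms of scale, the problem becomes easier to approximate as components are added. Sequential extraction has no comparable guarantee.

The results concern the value of the criterion on a given sample. The constant $C$ and the iteration bound from our proof are large, and we report no numerical experiments. Whether $C$ can be brought down to $c_*$ for all $k$ remains open.

## Appendix

### A1 Proof of Proposition 3.1

Put $\Gamma(t)=\sum_iW_{ii}t_i-\Lambda_P(t)$. We split $t$ into a central part and two extreme parts. The central part is controlled by expansion of the graph with edge weights $P_{il}^2$. Since $n$ is arbitrary, a few vertices may fail to expand, so the extreme parts are treated by an entropy bound.

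**Notation.** A projector $P$ of rank $r$ defines the probability law $\nu_P(S)=\det P_{SS}$ on sets of size $r$. It satisfies $\Pr(S\supseteq L)=\det P_{LL}$ and $\nu_{I-P}(S^c)=\nu_P(S)$ (Lyons, 2003). By Cauchy–Binet, $\Lambda_P(t)=\log\sum_S\nu_P(S)e^{t(S)}$. For a law $\nu$ on sets, $\nu^J$ denotes the law of $S\cap J$.

If $\tau=0$, then $P=W$ and Jensen's inequality finishes the proof. So let $\tau>0$. Replacing $(W,P,t)$ by $(I-W,I-P,-t)$ leaves $\Gamma$ and $\tau$ unchanged. Also $I-P$ has the law of the rounding of $I-W$, because its range is the graph of $-Y^T$. We may therefore assume
$$\omega_{k+1}\le1/2.\tag{5}$$

Subscripts $+$ and $-$ refer to the spans of the $o_j$ with $j\le k$ and $j>k$. In the eigenbasis, the range of $P$ is the column space of
$$Z=\begin{pmatrix}W_+^{1/2}\\ \tau^{-1/2}DG\Theta K\end{pmatrix},\qquad K=(I-W_+)^{1/2},\quad D=W_-^{1/2}(I-W_-)^{-1/2}.$$
We have $\operatorname{tr}K^2=\operatorname{tr}W_-=\tau$, and (5) gives $\tau\le\operatorname{tr}D^2\le2\tau$. Set
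$$\kappa_+=\operatorname{tr}K^4/\tau\le1-\omega_k,\qquad\kappa_-=\operatorname{tr}W_-^2/\tau\le\omega_{k+1}.$$
Then $\kappa_++\kappa_-\le1$ and $\kappa_+\kappa_-\le1/4$.

Let $N=W(I-W)$, and split its diagonal entries as $N_i=N_i^++N_i^-$ according to the two subspaces. Then $\sum_iN_i^\pm=\tau(1-\kappa_\pm)>0$. Let $\pi^\pm$ be the probability vectors proportional to $(N_i^\pm)$. The *mass* of a set $J$ is $\sum_{i\in J}N_i$, so the total mass lies in $[\tau,2\tau]$. Finally put
$$\delta_i=W_{ii}-P_{ii},\qquad\Delta_i=N_i+\|(P-W)e_i\|^2 .$$
If $N_i=0$, then $Pe_i=We_i$ and $\delta_i=\Delta_i=0$. Such indices are omitted from sums containing $1/N_i$.

We use four published facts.

- **(F1)** A polynomial $f$ of bounded degree in Gaussian variables satisfies $\|f\|_q\le C_q\|f\|_1$ for each $q<\infty$ (Janson, 1997).
- **(F2)** If $f\ne0$ has degree at most $d$, then $\Pr(|f|\le\epsilon\|f\|_2)\le Cd\,\epsilon^{1/d}$ (Carbery and Wright, 2001).
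- **(F3)** Given $y_j\in[0,1]$, there is a random set with inclusion probabilities $y_j$ and size $\lfloor\sum y_j\rfloor$ or $\lceil\sum y_j\rceil$ that contains each set $L$ with probability at most $\prod_{j\in L}y_j$ (Srinivasan, 2001).
- **(F4)** Let the matrix $G$ and the vectors $g,h$ have independent standard normal entries. For a $\sigma$-compact set $\mathcal K$,
$$\Pr\{\exists(\xi,\zeta)\in\mathcal K:\zeta=G\xi\}\le2\Pr\big\{\exists(\xi,\zeta)\in\mathcal K:\big\|\zeta-\|\xi\|g\big\|\le h^T\xi\big\}.$$
For compact $\mathcal K$ this is the comparison inequality of Gordon (1988) applied to $\min_{\mathcal K}\max_{\|u\|=1}u^T(G\xi-\zeta)$; see also Miolane and Montanari (2021). The general case follows by increasing limits.

**Lemma A.1.** *Let $P$ be a projector and let $\psi(x)=\min(x^2,|x|)$.*

*(a) If $(t_i-t_l)(t_i'-t_l')\ge0$ for all $i,l$, then $\Lambda_P(t+t')\ge\Lambda_P(t)+\Lambda_P(t')$.*

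*(b) For all $t$, $\ \Lambda_P(t)\ge\sum_iP_{ii}t_i+c\sum_{i,l}P_{il}^2\,\psi(t_i-t_l)$.*

*Proof.* (a) Let $\tilde P$ project onto the range of $e^{(\alpha T+\beta T')/2}V$. Then
$$\partial_\alpha\partial_\beta\Lambda_P(\alpha t+\beta t')=\operatorname{tr}(\tilde PTT')-\operatorname{tr}(\tilde PT\tilde PT')=\sum_{i<l}\tilde P_{il}^2(t_i-t_l)(t'_i-t'_l)\ge0 .$$
Integrate over $[0,1]^2$.

(b) Let $A=(e^T+uI)^{-1}$, written in blocks along the range and kernel of $P$. The integral formula for the logarithm and block inversion give
$$\Lambda_P(t)-\operatorname{tr}PT=\int_0^\infty\operatorname{tr}\{V^TAV-(V^TA^{-1}V)^{-1}\}\,du=\int_0^\infty\operatorname{tr}(A_{12}A_{22}^{-1}A_{21})\,du .$$
Since $A\preceq u^{-1}I$, the integrand is at least $u\|A_{21}\|_F^2=u\sum_{i<l}P_{il}^2(A_{ii}-A_{ll})^2$. With $x=t_i-t_l$,
$$\int_0^\infty u(A_{ii}-A_{ll})^2\,du=x\coth(x/2)-2\ge c\,\psi(x).\qquad∎$$

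**Lemma A.2.** *For projectors $P,P'$ of equal rank and any $J$,*
$$\mathrm{TV}(\nu_P^J,\nu_{P'}^J)\le4\Big(\sum_{i\in J}\|(P-P')e_i\|^2\Big)^{1/2}.$$

*Proof.* Let $\theta_j$ be the principal angles between the ranges. Cauchy–Binet gives $\sum_S\sqrt{\nu_P(S)\nu_{P'}(S)}\ge\prod_j\cos\theta_j$. Hence
$$\mathrm{TV}(\nu_P,\nu_{P'})^2\le\sum_j\sin^2\theta_j=\tfrac12\|P-P'\|_F^2.\tag{6}$$
Rotating in each principal plane gives a skew-symmetric $A$ with $P'=e^APe^{-A}$ and $A^TA\preceq3(P-P')^2$. Obtain $A'$ from $A$ by setting the rows and columns in $J$ to zero, and let $P''=e^{A'}Pe^{-A'}$. Then $P''_{JJ}=P_{JJ}$, so $\nu_{P''}^J=\nu_P^J$. Also
$$\|P'-P''\|_F^2\le4\|A-A'\|_F^2\le8\sum_{i\in J}\|Ae_i\|^2 .$$
Now apply (6) to $P'$ and $P''$. ∎

For a set $B$ of eigenvalue indices write $P_B=\sum_{j\in B}o_jo_j^T$.

**Lemma A.3.** *There is a random set $B$ of size $r$ with $\mathbb EP_B=W$ such that the mixture $\nu=\mathbb E\,\nu_{P_B}$ satisfies*
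$$\mathbb E\,\Xi\le Cs^4,\qquad\text{where }\ \Xi=\sum_S\nu(S)\log_+^2\frac{\nu(S)}{\nu_P(S)}.$$

*Proof.* Call an index $j$ large if $\omega_j>1/2$, and small otherwise. By (5), the number $r'$ of large indices is at most $r$. Let
$$\tau'=\sum_{j\text{ small}}\omega_j=r-r'+\sum_{j\text{ large}}(1-\omega_j),$$
so that $\tau\le\tau'\le2\tau$.

By (F3), draw a set $B_1$ of large indices with inclusion probabilities $1-\omega_j$. Put $h=|B_1|+r-r'$. Then $\mathbb Eh=\tau'$ and $h\le\lceil\tau'\rceil\le s$. Next draw a set $B_2$ of $h$ small indices with inclusion probabilities $h\omega_j/\tau'$. These are at most one: if $\tau'\le1$ then $h\le1$, and otherwise $h\le2\tau'$. Let $B$ consist of $B_2$ and the large indices outside $B_1$. Then $|B|=r$ and $\Pr(j\in B)=\omega_j$.

Write $\omega^B=\prod_{j\in B}\omega_j\prod_{j\notin B}(1-\omega_j)$. By (F3) and the bound $1-y\ge e^{-2y}$ on $[0,\frac12]$,
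$$\Pr(B)\le(h/\tau)^h\prod_{B_1}(1-\omega_j)\prod_{B_2}\omega_j\le e^{6\tau}(h/\tau)^h\,\omega^B .$$
Let $h'\le h$ count the elements of $B$ that exceed $k$. A minor of $G\Theta$ of order $h'$ has second moment $\binom s{h'}(h'!)^2s^{-h'}\ge s^{-h'}$. Hence $\mathbb E\det(Z_B)^2\ge(\tau s)^{-h'}\omega^B$. If $r'=r$ then $h'=h$, and otherwise $\tau\ge1/2$. In both cases
$$\Pr(B)\le e^{Cs^2}\,\mathbb E\det(Z_B)^2.\tag{7}$$

Let $O$ have columns $o_j$. Then $\nu_P(S)=f_S^2/\det(Z^TZ)$, where $f_S=\sum_B\det(O_{SB})\det(Z_B)$. Changing signs of rows of $G$ and columns of $\Theta$ shows that the minors $\det Z_B$ are orthogonal in $L^2$. So (7) gives $\nu(S)\le e^{Cs^2}\mathbb Ef_S^2$. With $Z_-$ the lower block of $Z$, we have $\log\det(Z^TZ)\le\|Z_-\|_F^2$. Therefore
$$\log_+\frac{\nu(S)}{\nu_P(S)}\le Cs^2+\log_+\frac{\mathbb Ef_S^2}{f_S^2}+\|Z_-\|_F^2 .$$
Because $G\Theta$ has rank at most $s$, the degree of $f_S$ is at most $2s$. By (F2) the middle term has second moment at most $Cs^3$. The last term has mean at most $2\tau$, and (F1) bounds its second moment. ∎

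**Lemma A.4.** *Let $\tau\ge2$, $N_i>0$ and $q\ge1$.*

*(a) For $0<x\le1$, $\ \Pr(|\delta_i|\ge xN_i)\le C_q(x\sqrt\tau)^{-q}$.*

*(b) There is a non-random $p_i\in[0,1]$ with $p_i\ge\frac12\max(N_i^+/N_i,\kappa_+)$ such that, with probability at least $1-C_q\tau^{-q}$,*
$$\sum_{l\in L}P_{il}^2\ge cN_i\quad\text{for every }L\text{ with }\ p_i\pi^-(L)+(1-p_i)\pi^+(L)\ge\tfrac1{20}.\tag{8}$$

*Proof.* Put $v=e_i/\sqrt{N_i}$ and $n_\pm=N_i^\pm/N_i$. Define $X(z)=\|v-z\|^2-v^T(I-W)v$, so that $X(Pv)=\delta_i/N_i$.

Let $g\in\mathbb R^{n-r}$ and $h\in\mathbb R^s$ have independent $N(0,1/\tau)$ entries, and put $\bar h=\Theta^Th$. Call $z$ *admissible* if there are vectors $\beta,y$ with
$$z_+=W^{1/2}\beta,\qquad z_-=D(\alpha g+y),\qquad\|y\|\le\rho,$$
where $\alpha=\|\Theta K\beta\|$ and $\rho=\bar h^TK\beta$. Applying (F4) conditionally on $\Theta$ gives, for every closed set $\mathcal S$,
$$\Pr(Pv\in\mathcal S)\le2\Pr(\mathcal S\text{ contains an admissible point}).\tag{9}$$

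*Step 1: the error terms.* Let $M=[N^{1/2}v_+,\,K]$. Let $\varepsilon^2$ be the sum of the squares of the following nine quantities:
$$\|M^T(\Theta^T\Theta-I)M\|_F,\quad\|K\bar h\|^2-1,\quad\|K^2\bar h\|^2-\kappa_+,\quad\bar h^TN^{1/2}v_+,\quad\bar h^TK^2N^{1/2}v_+,$$
$$g^TWg-1,\quad\|Wg\|^2-\kappa_-,\quad g^TN^{1/2}v_-,\quad g^TWN^{1/2}v_- .$$
The first has second moment at most $2(1+\tau)^2/s$. The others are centred with variance $O(1/\tau)$. By (F1),
$$\Pr(\varepsilon\ge x)\le C_q(x\sqrt\tau)^{-q}.\tag{10}$$

*Step 2: a sum of squares.* Suppose $\varepsilon\le c$ and $z$ is admissible. Put
$$\gamma=\beta-W^{1/2}v_+,\qquad\gamma'=\gamma-\rho K\bar h,\qquad y_0=N^{1/2}v_--\alpha Wg,\qquad R=1+\|\gamma\|^2 .$$
Completing squares, with $(I+D^2)^{-1}=I-W_-$, gives the exact identities
$$\|v_+-z_+\|^2+\|K\beta\|^2=v_+^T(I-W)v_++\|\gamma\|^2,$$
$$\|v_--z_-\|^2+\|y\|^2=v_-^T(I-W)v_--2\alpha g^TN^{1/2}v_-+\alpha^2g^TWg+\|y-y_0\|^2+\|D(y-y_0)\|^2 .$$
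Write $\approx$ for equality up to $O(\varepsilon R)$. From $K\beta=N^{1/2}v_++K\gamma$ we get
$$\alpha^2\approx\|K\beta\|^2\le2R,\qquad\rho=\bar h^TK\gamma+O(\varepsilon),\qquad\rho^2\le CR,\qquad\|\gamma'\|^2\approx\|\gamma\|^2-\rho^2 .$$
Adding the two identities therefore yields
$$X(z)\approx Q:=\|\gamma'\|^2+(\rho^2-\|y\|^2)+\|y-y_0\|^2+\|D(y-y_0)\|^2,$$
and all four terms of $Q$ are non-negative.

Next, $\|y_0\|^2\approx n_-+\kappa_-\alpha^2$ and $\|K\beta-K\gamma'\|^2\approx n_++\kappa_+\rho^2$. Hence, up to errors $O(\sqrt{QR}+Q+\varepsilon R)$,
$$\rho^2=n_-+\kappa_-\alpha^2,\qquad\alpha^2=n_++\kappa_+\rho^2.\tag{11}$$
Since $\kappa_+\kappa_-\le1/4$, it follows that $R\le3+O(\sqrt{QR}+Q+\varepsilon R)$. Thus $R\le C(1+Q)$, and
$$X(z)\ge Q/2-C\varepsilon.\tag{12}$$

*Step 3: part (a).* Take $\mathcal S=\{X\le-x\}$ in (9). Then (10) and (12) bound $\Pr(\delta_i\le-xN_i)$ as required. Assumption (5) has not been used, so the same argument applies to $I-W$ and bounds the other tail.

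*Step 4: part (b).* Let $\alpha_0,\rho_0\ge0$ solve (11) exactly, and put
$$z^*=Wv+\alpha_0N^{1/2}g+\rho_0N^{1/2}\bar h .$$
Every admissible point satisfies
$$z_+=Wv_++\rho N^{1/2}\bar h+W^{1/2}\gamma',\qquad z_-=Wv_-+\alpha N^{1/2}g+D(y-y_0).$$
By (11) and (12), for small $x_0$,
$$X(z)\le x_0\ \text{ and }\ \varepsilon\le x_0\quad\Longrightarrow\quad\|z-z^*\|\le Cx_0^{1/4}.\tag{13}$$

Put $p_i=\alpha_0^2(1-\kappa_-)$. Adding the equations (11) shows that $1-p_i=\rho_0^2(1-\kappa_+)$. By (5), $p_i\ge\frac12(n_++\kappa_+n_-)$, which gives the stated lower bound. Let
$$\sigma_l^2=p_i\pi_l^-+(1-p_i)\pi_l^+=(\alpha_0^2N_l^-+\rho_0^2N_l^+)/\tau .$$
Let $F(z)$ be the minimum of $(\sum_{l\in L}z_l^2)^{1/2}$ over the sets $L$ in (8). This function is 1-Lipschitz.

Condition on $h$ with $\tau\|h\|^2/s\in[\frac12,2]$, an event that fails with probability at most $2e^{-cs}$. Then $z^*$ is Gaussian with covariance at most $(C/\tau)I$, and $\operatorname{Var}z_l^*\ge\sigma_l^2/2$. By Markov's inequality, with probability at least $1/2$ the indices with $|z_l^*|\le\sigma_l/160$ carry $\sigma^2$-weight at most $1/40$. So $F(z^*)$ has a median of at least $3c_1$, for an absolute $c_1>0$. Gaussian concentration gives $\Pr\{F(z^*)\le2c_1\}\le Ce^{-c\tau}$.

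Choose $x_0$ so that the bound in (13) is at most $c_1$, and apply (9) to $\mathcal S=\{F\le c_1,\ X\le x_0\}$. Together with (10) and part (a), this gives $\Pr\{F(Pv)\le c_1\}\le C_q\tau^{-q}$. ∎

**Lemma A.5.** *For $\tau\ge2$, with probability at least $1-C/\tau$,*
$$\sum_i(|\delta_i|+\Delta_i)^2/N_i\le\tau^6.$$

*Proof.* Let $\Omega$ be the event $Z^TZ\succeq\tau^{-2}I$. It is certain if $\omega_k\ge\tau^{-2}$. Otherwise $\operatorname{tr}D^4\le4/\tau$, and conditioning on $\Theta$ gives
$$\mathbb E\|Z^TZ-\mathbb EZ^TZ\|_F^2\le C\operatorname{tr}D^4+C\tau^2/s\le C/\tau .$$
As $\mathbb EZ^TZ\succeq I$, we get $\Pr(\Omega)\ge1-C/\tau$.

Take $v=e_i/\sqrt{N_i}$, $x=Wv$ and $y=(I-W)v$, so that $x^Ty=1$. The vector $x'=ZW_+^{1/2}v_+$ lies in the range of $P$. With $x''=x-x'$,
$$(P-W)v=Py-(I-P)x'',$$
$$v^T(P-W)v=2x'^Ty+2x''^TPy-1+\|Py\|^2-\|(I-P)x''\|^2 .$$
On $\Omega$ we have $\|Py\|\le\tau\|Z^Ty\|$. Hence
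$$(|\delta_i|+\Delta_i)/N_i\le C\big(1+|x'^Ty|+\|x''\|^2+\tau^2\|Z^Ty\|^2\big).$$
The three random terms are
$$x''=Wv_--\tau^{-1/2}DG\Theta N^{1/2}v_+,$$
$$Z^Ty=KN^{1/2}v_++\tau^{-1/2}K\Theta^TG^TN^{1/2}v_-,$$
$$x'^Ty=v_+^TNv_++\tau^{-1/2}v_-^TN^{1/2}G\Theta N^{1/2}v_+ .$$
By (5) each has bounded second moment, and by (F1) bounded fourth moment. So the sum in the lemma has expectation at most $C\tau^5$ on $\Omega$. Markov's inequality completes the proof. ∎

**Completion of the proof.** The law $\nu$ has inclusion probabilities $W_{ii}$. By the Gibbs variational inequality,
$$\Gamma(t)\le\mathrm{KL}(\nu^J\,\|\,\nu_P^J)\quad\text{whenever }t\text{ is supported in }J.\tag{14}$$
Taking $J$ to be all indices gives $\sup_t\Gamma(t)\le\Xi^{1/2}$. Lemma A.3 therefore proves the proposition when $\tau$ is below any fixed absolute constant. From now on $\tau$ is large.

Call an index with $N_i>0$ *good* if $|\delta_i|\le\tau^{-1/4}N_i$ and (8) holds, and *bad* otherwise. Lemma A.4(a) gives $\mathbb E[\delta_i^2;\,i\text{ good}]\le CN_i^2/\tau$. By Lemmas A.3–A.5 and Markov's inequality, with probability at least $0.9$ all of the following hold:
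$$\Xi\le\tau^{13},\qquad\sum_i\frac{(|\delta_i|+\Delta_i)^2}{N_i}\le\tau^6,\qquad\sum_{i\text{ bad}}N_i\le\tau^{-200},\qquad\sum_{i\text{ good}}\frac{\delta_i^2}{N_i}\le C.\tag{15}$$
The rest of the argument is deterministic. Put $\eta=\tau^{-64}$.

*Vectors with small support.* Let $J$ have mass at most $\eta$. By (15) and Cauchy–Schwarz, $\sum_{i\in J}\Delta_i\le\tau^{-29}$. Since $\mathbb E_B\|(P-P_B)e_i\|^2=\Delta_i$, Lemma A.2 and Jensen's inequality give
$$\epsilon:=\mathrm{TV}(\nu^J,\nu_P^J)\le4\tau^{-14.5}.$$
In $\mathrm{KL}(\nu^J\|\nu_P^J)$, the atoms with $\nu^J\le2\nu_P^J$ contribute at most $2\epsilon$. The other atoms have total $\nu^J$-probability at most $2\epsilon$. They contribute at most $\sqrt{2\epsilon\,\Xi}$, by Cauchy–Schwarz and the data processing inequality for the convex function $x\log_+^2x$. By (14), $\Gamma(t)\le1$ for every $t$ supported in $J$.

*Expansion.* For any $t$, let $c_\pm$ be medians of $t$ under $\pi^\pm$, and let $\mathcal E(t)=\sum_{i,l}P_{il}^2\psi(t_i-t_l)$. We claim that
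$$\mathcal E(t)\ge c\sum_{i\text{ good}}N_i\,\psi(t_i-c_-).\tag{16}$$
Suppose $i$ is good and $p_i\ge1/10$. Apply (8) to the indices $l$ for which $t_l$ lies at or beyond $c_-$, as seen from $t_i$. Row $i$ then contributes at least $cN_i\psi(t_i-c_-)$ to $\mathcal E(t)$. In the same way, a good row with $p_i<1/10$ contributes at least $cN_i\psi(t_i-c_+)$.

If some index has $p_i<1/10$, then $\kappa_+<1/5$. Every such index has $N_i^+\le N_i^-/4$, so together they carry $N^+$-weight at most $\tau/4$. The indices at or beyond $c_+$, as seen from $c_-$, carry $N^+$-weight at least $2\tau/5$. Among these, the good ones with $p_i\ge1/10$ therefore have mass at least $\tau/10$. Thus $\mathcal E(t)\ge c\tau\psi(c_+-c_-)$. Now (16) follows from $\psi(x+y)\le4\psi(x)+4\psi(y)$.

*Truncation.* Given $t$, let $\theta_+$ be the largest number for which $\{i:t_i\ge\theta_+\}$ has mass at least $\eta$. Let $\theta_-$ be the smallest number for which $\{i:t_i\le\theta_-\}$ has mass at least $\eta$. Then $\theta_-\le\theta_+$. Write
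$$t=t^0+(t-\theta_+)_+-(\theta_--t)_+,$$
where $t^0$ is $t$ clipped to $[\theta_-,\theta_+]$. The three summands, taken with their signs, are non-decreasing functions of $t$. The last two have supports of mass below $\eta$. By Lemma A.1(a), $\Gamma(t)\le\Gamma(t^0)+2$.

Let $z_i=|t_i^0-c_-|$, where $c_-$ is now the median for $t^0$. Since $\sum_i\delta_i=0$, Lemma A.1(b) and (16) give an absolute $c_2>0$ with
$$\Gamma(t^0)\le\sum_i|\delta_i|z_i-2c_2\sum_{i\text{ good}}N_i\psi(z_i).$$
For good $i$ we have $|\delta_i|\le c_2N_i$, so
$$|\delta_i|z_i-c_2N_i\psi(z_i)\le\delta_i^2/(4c_2N_i).$$
By (15), these terms sum to at most a constant.

The maximum $z_{\max}$ is attained at one of the two clipping levels, and hence on good indices of mass at least $\eta/2$. Also $\sum_{i\text{ bad}}|\delta_i|\le\tau^{-97}$ by (15). The remaining terms are therefore at most
$$\tau^{-97}z_{\max}-\tfrac12c_2\eta\,\psi(z_{\max})\le1 .$$
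Hence $\Gamma(t)\le C_0$ for all $t$. ∎

### A2 Proof of Proposition 3.2

The next lemma absorbs the tolerance in the stopping rule. Its flow argument adapts one of Linial et al. (2000).**Lemma A.6.** *Let $P$ be a projector of rank $r$ and let $\eta=1/(4n^2)$. Suppose that $\Lambda_P(t)\ge\sum_ia_it_i-C_0$ for all $t$, where $\sum_i|a_i-r/n|\le\eta$. Then $\Lambda_P(t)\ge r\bar t-2C_0-1$ for all $t$.*

*Proof.* The function $F(t)=\Lambda_P(t)-r\bar t$ satisfies $F(t)\ge-C_0-\eta\|t\|_\infty$. So $F+2\eta\|\cdot\|_\infty$ has a minimiser $t^*$. Comparison with $t=0$ gives $\eta\|t^*\|_\infty\le C_0$, and hence $F(t^*)\ge-2C_0$.

Let $P'$ project onto the range of $e^{T^*/2}P$. Optimality gives $\sum_i|P'_{ii}-r/n|\le2\eta$. Since $\Lambda_P(t^*+t)=\Lambda_P(t^*)+\Lambda_{P'}(t)$, it suffices to prove $\Lambda_{P'}(t)\ge r\bar t-1$.

Choose an orthonormal basis $V$ of the range of $P'$ that makes $V^Te^TV$ diagonal, and put $M_{ij}=V_{ij}^2$. The columns of $M$ sum to one and its rows sum to $P'_{ii}$. For a set $L$ of rows and a set $J$ of columns,
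$$\sum_{L\times J}M_{ij}\ge x-2\eta,\qquad x=r|L|/n+|J|-r .$$
If $x>0$, then $x\ge1/n$. So the sum is always at least $\theta x$, where $\theta=1-1/(2n)$. By the max-flow min-cut theorem, $M\ge\theta M'$ entrywise for some $M'\ge0$ with column sums $1$ and row sums $r/n$. Jensen's inequality gives
$$\Lambda_{P'}(t)=\sum_j\log\sum_iM_{ij}e^{t_i}\ge r\log\theta+r\bar t\ge r\bar t-1.\qquad∎$$

*Termination.* Along a unit direction in $t$, formula (2) gives $-\sqrt r\,\mathcal A\preceq\mathcal A'\preceq\sqrt r\,\mathcal A$ and $\mathcal A''\preceq r\mathcal A$. Hölder's inequality for traces then yields $(\operatorname{tr}\mathcal A^m)''\le m^2r\operatorname{tr}\mathcal A^m$. Thus $\nabla^2H_m\preceq mrI$, and each iteration lowers $H_m$ by at least
$$\|\nabla H_m\|_2^2/(2mr)\ge1/(32n^8).$$
Because $\ell^*<\infty$, the function $H_m\ge H^*$ is bounded below. So the loop ends.

Rational data can be rescaled to integers, which only shifts $H_m$ by a constant. Then $\|\phi_S\|\ge1$ whenever $\phi_S\neq0$, so
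$$H^*(t)\ge\max_{\phi_S\ne0}\{t(S)-r\bar t\}.$$
This maximum is non-negative, since otherwise $H^*(ut)\to-\infty$ as $u\to\infty$. Also $H_m(0)\le\log\sum_S\|\phi_S\|^2$, which is polynomial in the input length. The number of iterations is therefore polynomial. So is the cost of step 3, because $\tau\le n$.

*The tilt loses little volume.* If $p'=k$ there is no tilt, so let $p'>k$. We have
$$\frac{\omega_j}{1-\omega_j}=\lambda_j^m\,\frac{E_{k-1}(\lambda_{-j}^m)}{E_k(\lambda^m_{-j})},$$
and $E_k/E_{k-1}$ increases in each variable by Newton's inequalities. Hence the $\omega_j$ are non-increasing. Moreover, for $1\le b\le k<a\le p'$ and $x=\sqrt{\lambda_a/\lambda_b}$, we have $d_ad_b\le x^m\le1$.

We also have $d_ad_b\le2\tau$. This is clear if $\tau\ge1/2$, and otherwise each $d_j^2$ is at most $2\tau$. The coefficients $\tilde Y_{ab}=Y_{ab}/x$ of step 4 thus satisfy
$$\{\mathbb E(\tilde Y_{ab}-Y_{ab})^2\}^{1/2}\le\sqrt2\,x^{m/2-1}(1-x)\le3/m .$$
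By the construction of $\hat U$,
$$H(\hat U,\hat t)=H^*(\hat t)+\log\det(I+Y^TY)-\log\det(I+\tilde Y^T\tilde Y).$$
On matrices with $k$ columns, $\log\det(I+Y^TY)$ is $\sqrt k$-Lipschitz in the Frobenius norm. So the difference of the last two terms has mean absolute value at most $3k\sqrt{p'}/m\le3$. With probability at least $0.9$,
$$H(\hat U,\hat t)\ge H^*(\hat t)-30.\tag{17}$$

*Refitting the weights gains little.* Consider the matrix with rows $e^{\hat t_i/2}(1,x_i^T\hat U)$. Its column space is spanned by $o_0$ and the vectors $o_b+\sum_aY_{ab}o_a$, $1\le b\le k$. The projector $P$ onto this space is therefore the rounding of $W_{\hat t}$, and
$$H(\hat U,\hat t+t)=H(\hat U,\hat t)+\Lambda_P(t)-r\bar t .$$
By (4) and the stopping rule, Proposition 3.1 and Lemma A.6 apply. Combining them with (17), we have with probability at least $0.8$,
$$\inf_tH(\hat U,t)\ge H^*(\hat t)-2C_0-31 .$$
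By (1), $\ell(\hat U)\le\underline\ell+C_0+16$. Finally, $\inf_tH(U,t)\le H^*(\hat t)$ for every $U$, which gives $\underline\ell\le\ell^*$. ∎
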